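# Sharing One Target Across Contexts: Exact Worst-Case Accuracy for Masked Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit Non-spurious feature Prediction (ENP) masks the features that are spurious in the current context and passes the rest to one target model shared by all contexts. Its analysis assumes Gaussian features that are independent given the label and context. We determine the cost of sharing when the features are correlated. Suppose that their covariance has condition number at most $\kappa$, the masks are predicted perfectly, and every context admits accuracy at least $\Phi(\rho)$, where $\Phi$ is the normal distribution function. Fix $\kappa$ and $\rho$ and let the dimension $d$ grow. The best worst-context accuracy that ReLU networks with $o(d)$ hidden units can guarantee over such instances tends to $\Phi(2\rho\sqrt\kappa/(1+\kappa))$, which is the guarantee of naive Bayes. Depth and weights are unrestricted, and $d$ hidden units already guarantee more. For each fixed $L$, we also find the exact limit for targets that make $o(\sqrt d/\log^2 d)$ adaptive comparisons of sums of arbitrary $L$-feature functions. It is $\Phi\big(\rho\tanh(L\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1})\big)$.

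## 1 Introduction

A feature that is trustworthy in one situation can mislead in another. Ghosal et al. [1] call this *contextual reliability* and address it with ENP, which predicts a mask of the reliable features and applies a single target model to the masked input. In a Gaussian model with two contexts, they argue that a linear target is almost Bayes optimal. They also argue that it needs less data than one classifier per context, because all contexts train the same weights.

However, knowing which features to use does not settle how to weight them. In the driving example of [1], the speed of the next lane might help by cancelling a general slowdown out of the speed of the lead car. The right weight on the lead car then depends on whether the next lane is masked. A shared target has to compute this dependence. The model analysed in [1] avoids the issue because its features are conditionally independent.

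How far does the guarantee extend beyond independence? We study Gaussian features whose covariance has condition number at most $\kappa$. We grant ENP perfect masks and full knowledge of the distribution, and we suppose that each context, on its own, admits accuracy at least $\Phi(\rho)$. Our first two results concern the worst such instance as $d\to\infty$ with the other parameters fixed.

**(1) Sublinear networks guarantee no more than naive Bayes.** ReLU networks with $o(d)$ hidden units have the same limiting guarantee as a linear target. This holds for any depth and any real weights, even when the network reads the mask. For $\kappa=100$ and $\rho=3$, separate classifiers reach at least 99.8% in every context, while the guarantee for these networks is about 72%. With $d$ hidden units it is at least 87%.

**(2) Each order of interaction has an exact value.** Let the target compare sums of arbitrary functions of $L$ features. With $o(\sqrt d/\log^2 d)$ adaptive comparisons, or $o(d)$ when $L=1$, its limiting guarantee is $\Phi(\rho e_L)$, where

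$$e_L=\tanh\Big(L\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big),\qquad\text{so that}\qquad e_1=\frac{2\sqrt\kappa}{1+\kappa}.\tag{1}$$

One comparison of a score that is linear in the features attains this value.

**(3) For targets linear in the features, the loss first appears at $2^L$ contexts.** With fewer contexts, order $L$ suffices for exact optimality. With $2^L$ contexts and $2L+2$ features, the retained fraction of $\rho$ can be $O(L/\sqrt{\kappa-1})$. In particular, an ordinary linear target can be near chance with only two contexts when $\kappa$ is large.

These lower bounds concern what the target can represent. More data, more annotations and better training cannot remove them.

## 2 Related Works

**Naive Bayes.** Bickel and Levina [2] showed that the independence rule retains a fraction $e_1$ of the optimal signal-to-noise ratio, and that this is tight for that rule. Our upper bound for $L=1$ is theirs. With a single context and known parameters, Fisher's linear rule loses nothing. We show that across contexts the same constant limits every ReLU network of sublinear size.

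**Prediction with missing values.** A masked input is an input with missing entries. Reyero Lobo et al. [3, Proposition 5.3] show that constant imputation in linear discriminant analysis is optimal for all class means only when the covariance is diagonal. Stempfle et al. [4] study sharing coefficients between patterns. For regression, Le Morvan et al. [5] show that $2^d$ hidden units suffice. NeuMiss networks [6] multiply repeatedly by the mask and have an error bound that decays as $(1-1/\kappa)^{2L}$ in the depth $L$. These works give upper bounds and qualitative failures of optimality. We know of no earlier exact worst-case value for nonlinear shared classifiers.

**Chebyshev polynomials.** Chebyshev iteration is classical, as are matching lower bounds when the matrix is accessed through products with vectors [7]. Those bounds rely on the matrix being unknown, whereas our target may depend on it arbitrarily. Our construction uses symmetrization [8] and the duality between approximate degree and distributions with equal low-order marginals [9].

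**Communication complexity.** Simulating threshold gates by protocols goes back to [10, 11]. Vardi et al. [12] use such simulations to bound the size of ReLU networks for explicit functions. Our two-party step uses the correlation inequality of Hadar et al. [13], which implies the Gap-Hamming lower bound of [14]. It also uses the known fact that comparisons are cheap under product distributions. Our multiparty step combines the discrepancy bound of [15], block composition [16], and the sampling reduction from majority to bias detection in [17].

## 3 The Setting of a Shared Target

**Preliminaries.** Inputs are $x\in\mathbb R^d$, and the label $y$ is uniform on $\{-1,1\}$. For a mask $m\in\{0,1\}^d$, we write $m\circ x$ for the entrywise product. We write $x_m$, $\mu_m$ and $\Sigma_m$ for restrictions to the coordinates with $m_i=1$.

### 3.1 Background: ENP and Per-Context Classifiers

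The first stage of ENP predicts the mask $m$ of non-spurious features. We assume that it never errs. The second stage outputs $F(m,m\circ x)\in\{-1,1\}$, using the same target $F$ in every context. The alternative, called ICC in [1], fits a separate classifier to each context.

### 3.2 Our Setting: Correlated Non-Spurious Features

An *instance* consists of a vector $\mu$, a positive definite matrix $\Sigma$, and a nonempty set $\mathcal C$ of masks, one per context. In every subpopulation of context $m$,

$$x_m\mid y\sim\mathcal N(y\mu_m,\Sigma_m).$$

The remaining features may vary arbitrarily between subpopulations. In at least one subpopulation they are independent of $(x_m,y)$. The optimal robust predictor for context $m$ is therefore the sign of $\mu_m^\top\Sigma_m^{-1}x_m$. Its accuracy is $\Phi(\rho_m)$, where $\rho_m^2=\mu_m^\top\Sigma_m^{-1}\mu_m$.

Let $\mathcal I_d(\kappa,\rho)$ be the set of instances with $I\preceq\Sigma\preceq\kappa I$ and $\rho_m\ge\rho$ for every $m\in\mathcal C$. We evaluate a target by its worst-context accuracy,

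$$\mathrm{Acc}(F)=\min_{m\in\mathcal C}\Pr[F(m,m\circ x)=y].$$

This setting favours sharing, since two contexts always agree on the joint law of the label and their common reliable features. The masked inputs analysed in [1] have this form with diagonal $\Sigma$, which is the case $\kappa=1$ after rescaling. In our hard instances, every unmasked feature has nonzero optimal weight, so the masks are exactly the feature annotations defined in [1].

## 4 How Can a Target Use the Mask?

### 4.1 Scores and Comparisons

A *score of order $L$* is a function

$$f(m,m\circ x)=\sum_{U\subseteq[d],\ |U|\le L}f_U\big((m_i,m_ix_i)_{i\in U}\big)$$

with arbitrary measurable real-valued terms $f_U$. For fixed $x$, it is a polynomial of degree at most $L$ in $m$.

An *$(L,W)$-target* is a binary decision tree of depth at most $W$ with labels at its leaves. Each internal node tests whether its own score of order $L$ is positive. This definition covers three common designs.

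**Masked linear networks.** A network that alternates affine maps with $L$ multiplications by the mask, counting the initial one, computes a score of order $L$. Its sign is an $(L,1)$-target. The linear target of [1] is the case $L=1$.

**ReLU networks.** We allow any feedforward graph on the inputs $(m,m\circ x)$, including skip connections, and we predict with the sign of an affine output. Visit the $N$ hidden units in topological order. Once we know which earlier units are active, the next pre-activation is affine in the inputs. The network is thus a $(1,N+1)$-target. The same holds if each feature first passes through an arbitrary encoder of its own.

**Pooling networks.** Suppose that features interact only through sums or maxima of per-feature encodings, which may depend on earlier pooled values. Binary search finds a pooled value rounded to $b$ bits with $b$ comparisons of order one. For maxima, use $\max_i\phi_i>t\iff\sum_i\mathbf 1\{\phi_i>t\}>0$. Any prediction made from $W$ pooled bits in total is therefore a $(1,W)$-target.

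### 4.2 The Chebyshev Target

Let $T_L$ be the Chebyshev polynomial of degree $L$. For $\kappa>1$, define a polynomial $p_L$ of degree $L-1$ by

$$1-\lambda p_L(\lambda)=T_L\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)\Big/\,T_L\Big(\frac{\kappa+1}{\kappa-1}\Big).\tag{2}$$

The *Chebyshev target* is the sign of $\mu_m^\top p_L(\Sigma_m)x_m$. Each term in the expansion of this score involves at most $L$ coordinates, so it is an $(L,1)$-target. For $L=1$ it is the sign of $\mu_m^\top x_m$, which is naive Bayes when the features have equal variances.

## 5 Analysing the Price of Sharing

We now state our results. Appendix A constructs the main hard instance, and Appendix B contains the proofs.

**The Chebyshev target has the best limiting guarantee of its order.** Neither nonlinear terms nor a large number of adaptive comparisons improves on it.

**Theorem 5.1** (exact worst-context accuracy). *Fix $\kappa>1$, $\rho>0$ and an integer $L\ge1$. Let $W=W(d)\ge1$ satisfy $W=o(d)$ if $L=1$, and $W=o(\sqrt d/\log^2d)$ if $L\ge2$. Then*

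$$\lim_{d\to\infty}\ \inf_{\mathcal I_d(\kappa,\rho)}\ \sup_{(L,W)\text{-targets }F}\mathrm{Acc}(F)=\Phi(\rho e_L).$$

*The Chebyshev target has accuracy at least $\Phi(\rho e_L)$ on every instance of $\mathcal I_d(\kappa,\rho)$, for every $d$.*

Some restriction on $W$ is needed, since $d+1$ comparisons can read the mask and then apply the optimal rule. The proof bounds the average accuracy under a fixed distribution of contexts, so it also applies to random mixtures of targets. This covers filling the masked coordinates with independent noise, the other form of masking used in [1].

**A ReLU target needs linear size to improve on naive Bayes.** For these networks, polynomially many contexts suffice for the lower bound.

**Corollary 5.2** (network size). *Fix $\kappa>1$, $\rho>0$ and $\varepsilon>0$.*

*(a) Let $N=o(d)$. For all large $d$, there is an instance in $\mathcal I_d(\kappa,\rho)$ with at most $d^3$ contexts on which every ReLU network with $N$ hidden units has*

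$$\mathrm{Acc}\le\Phi\Big(\frac{2\rho\sqrt\kappa}{1+\kappa}\Big)+\varepsilon.$$

*(b) For every $L\ge1$ and every instance in $\mathcal I_d(\kappa,\rho)$, some ReLU network with $(L-1)d$ hidden units has $\mathrm{Acc}\ge\Phi(\rho e_L)-\varepsilon$.*

**A single score can fail with few contexts.** The next result also covers the exponential loss $\mathbb E e^{-yf}$ used in [1]. The optimal score for context $m$ has exponential loss $e^{-\rho_m^2/2}\le e^{-\rho^2/2}$.

**Theorem 5.3** (number of contexts). *Let $L\ge1$.*

*(a) If each feature is unmasked in fewer than $2^L$ contexts, then some score of order $L$, linear in $x$, equals the optimal score in every context.*

*(b) For $\kappa>1$ and $\rho>0$, put $\rho'=\rho(2L+3)/\sqrt{\kappa-1}$. There is an instance in $\mathcal I_{2L+2}(\kappa,\rho)$ with $2^L$ contexts that has the following properties. Every score of order $L$ whose terms grow at most polynomially has exponential loss at least $e^{-\rho'^2/2}$ in some context. If its terms are affine in $x$, its sign also has $\mathrm{Acc}\le\Phi(\rho')$.*

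### 5.1 Why the Lower Bound Holds

The instance behind Theorem 5.1 has $\Theta(d)$ independent blocks of equally correlated features, and each block carries little signal. If a fraction $t$ of a block is unmasked, the optimal weights in that block are proportional to $1/(1+(\kappa-1)t)$. Redundant features should be discounted, by an amount that differs between blocks.

We compare this instance with a second model in which the signal of block $b$ is multiplied by $1-\psi(m_b)$. We choose $\psi$ orthogonal to all polynomials of degree at most $L$ in the mask of the block. We also arrange that, in the second model, even the Bayes rule retains only about a fraction $e_L$ of the signal.

It remains to show that the target behaves alike in the two models. Given the features and the label, the models differ by biases of order $d^{-1/2}$ in parities of $L+1$ mask bits. A target that detected these biases would yield a communication protocol that is too short to exist.

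## 6 Conclusion

With correlated Gaussian features, perfect annotations do not make a small shared target nearly optimal. For fixed condition number, the worst-case limit is given by (1), and a ReLU target needs a number of units proportional to the dimension to improve on naive Bayes. The range of $W$ in Theorem 5.1 has the right order for $L=1$. For $L\ge2$, we have not determined whether it extends to $o(d)$. Our results are worst-case statements, and particular covariance structures may allow much better sharing.

## Appendix Outline

Appendix A builds the hard instance. Appendix B.1 shows that shallow trees cannot detect small high-order biases, and Appendices B.2–B.4 prove the results of Section 5.

Throughout, let $\Lambda_*=T_L(\frac{\kappa+1}{\kappa-1})$. With $\theta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, we have $\cosh\theta=\frac{\kappa+1}{\kappa-1}$. Hence $\Lambda_*=\cosh L\theta$ and

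$$e_L^2=1-\Lambda_*^{-2}.$$

## A The hard instance for Section 5

**One block.** For a block of size $k$, let $u=(1,\dots,1)/\sqrt k$ and $S=I+(\kappa-1)uu^\top$. Put $r(m)=u_m^\top S_m^{-1}u_m$, with $r(0)=0$. If $m$ has $tk>0$ ones, then $u_m$ is an eigenvector of $S_m$ with eigenvalue $\lambda(t)=1+(\kappa-1)t$. Therefore $r(m)=t/\lambda(t)$.

**Lemma A.1** (a perturbation invisible at order $L$). *For every $\varepsilon>0$ there are $k\ge L+1$, a distribution $\pi$ with full support on $\{0,1\}^k$, and a function $\psi:\{0,1\}^k\to\mathbb R$ such that*

*(i) $\mathbb E_\pi[\psi p]=0$ for every polynomial $p$ of degree at most $L$;*

*(ii) $\mathbb E_\pi[(1-\psi)^2r]\le(e_L^2+\varepsilon)\,\mathbb E_\pi r$.*

*Proof.* For nodes $0\le t_0<\dots<t_L\le1$, put $\lambda_j=\lambda(t_j)$ and $\ell_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$. The sign of $\ell_j$ is $(-1)^j$, and Lagrange interpolation gives

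$$\sum_j\ell_jq(\lambda_j)=q(0)\qquad\text{whenever }\deg q\le L.\tag{3}$$

Let $\Lambda=\sum_j|\ell_j|$. At the nodes $t_j=\sin^2(j\pi/2L)$, the polynomial $q(\lambda)=T_L(\frac{\kappa+1-2\lambda}{\kappa-1})$ satisfies $q(\lambda_j)=(-1)^j$, so (3) gives $\Lambda=\Lambda_*$. By continuity, we may choose rational nodes with $t_0>0$ and $1-\Lambda^{-2}<e_L^2+\varepsilon$. Let $k$ be a common denominator of these nodes. Then $k\ge L+1$.

Call the masks with $t_jk$ ones *slice $j$*. Define $\pi_0$ by spreading mass $c|\ell_j|\lambda_j/t_j$ uniformly over slice $j$ and putting mass $c$ on the empty mask, where $c$ normalizes the total. Let $\psi_0=(-1)^j/\Lambda$ on slice $j$. Choose $\psi_0(0)$ so that $\mathbb E_{\pi_0}\psi_0=0$, and set $\psi_0=0$ elsewhere.

A multilinear monomial of degree $n\in[1,L]$ vanishes on the empty mask. Its average over masks with $tk$ ones is

$$\prod_{i=0}^{n-1}\frac{tk-i}{k-i}=t\,q(\lambda(t))$$

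for a polynomial $q$ of degree at most $L-1$. Its expectation against $\psi_0$ is therefore $(c/\Lambda)\sum_j\ell_j\lambda_jq(\lambda_j)$, which is zero by (3). This proves (i) for $(\pi_0,\psi_0)$.

Next, $\mathbb E_{\pi_0}r=c\Lambda$, and $\sum_j\ell_j=1$ by (3). Hence

$$\mathbb E_{\pi_0}[(1-\psi_0)^2r]=c\sum_j|\ell_j|\Big(1-\frac{(-1)^j}{\Lambda}\Big)^2=c\Big(\Lambda-\frac1\Lambda\Big)=(1-\Lambda^{-2})\,\mathbb E_{\pi_0}r.$$

So (ii) holds strictly. Finally, set $\pi=(1-\eta)\pi_0+\eta\,\mathrm{Unif}$ and $\psi=\psi_0\pi_0/\pi$. This preserves (i), and it preserves (ii) for small $\eta>0$. ∎

**The full instance.** Fix $\varepsilon$ and take $k,\pi,\psi$ from Lemma A.1. Choose $a>0$ with $a^2\mathbb E_\pi r=(1+\varepsilon)\rho^2$. Use $B=\lfloor d/k\rfloor$ blocks that are independent given $y$, each with covariance $S$ and mean vector $\mu_b=au/\sqrt B$. Any remaining coordinates are independent noise with the same variance as the others, and they are always masked. Then $I\preceq\Sigma\preceq\kappa I$, and a mask $m=(m_1,\dots,m_B)$, now written by blocks, has

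$$\rho_m^2=\frac{a^2}{B}\sum_{b=1}^Br(m_b).$$

Let $\mathcal C=\{m:\rho_m\ge\rho\}$. The law of large numbers gives $\pi^{\otimes B}(\mathcal C)\to1$. In particular, the instance belongs to $\mathcal I_d(\kappa,\rho)$ for large $d$.

## B Proofs for the analysis in Section 5

### B.1 Shallow trees cannot detect small biases

Let $D_\beta$ be the law of an $n\times s$ sign matrix whose rows are independent, each with density $1+\beta\prod_{j=1}^sz_j$ relative to the uniform law.

In a *number-on-forehead protocol*, player $j$ sees every column except column $j$. The players write bits on a public board, and the board determines the output. A *cylinder intersection* is a set whose indicator is a product of $s$ indicators, the $j$th of which does not depend on column $j$. For fixed public coins, the accepting set of a $c$-bit protocol is a disjoint union of at most $2^c$ cylinder intersections.

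We use the following published results.

- **(F1)** [13, inequality (10)] For $s=2$, the transcript $\Pi$ of any interactive protocol satisfies $\mathrm{KL}(\Pi_{D_\beta}\,\|\,\Pi_{D_0})\le\beta^2I(\Pi;\text{input})$. This is at most $\beta^2\ln M$ if there are $M$ possible transcripts.
- **(F2)** [15] For uniform $A\in\{0,1\}^{n\times s}$ and any cylinder intersection $E$, we have $\big|\mathbb E[\mathbf 1_E(-1)^{\sum_i\prod_jA_{ij}}]\big|\le e^{-n/4^s}$.
- **(F3)** Every linear threshold function of $M$ Boolean variables has integer weights of $O(M\log M)$ bits [18]. A fixed number of players holding $b$-bit integers can decide whether their sum is positive, with error 1%, using public coins and $O(\log b)$ bits [19].
- **(F4)** [20] Let $g$ be continuous on a compact interval. If every equally spaced $J$th finite difference with nodes in the interval has absolute value at most $\omega$, then $g$ is uniformly within $6\omega$ of a polynomial of degree less than $J$.

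A *degree-$L$ tree* is a decision tree on Boolean inputs, with outputs in $\{0,1\}$, whose nodes test whether a real polynomial of degree at most $L$ is positive.

**Lemma B.1** (two columns). *Let $s=2$ and $0<\beta\le1$. For every $n$, a degree-one tree $G$ of depth at most $W$, where $W\ge1$, satisfies*

$$|\mathbb E_{D_\beta}G-\mathbb E_{D_0}G|\le5(W\beta^2)^{1/3}.$$

*Proof.* Each test compares a number known to the first player with a number known to the second. They resolve it in rounds. In each round, let $t$ be a median of the first player's number under $D_0$, conditional on the transcript so far. Both players announce whether their number is below, equal to or above $t$. This decides the test unless both numbers are below $t$ or both are above it.

The protocol is deterministic, so under $D_0$ the columns remain independent given the transcript. Each round therefore decides the test with probability at least $1/2$. Under $D_0$, evaluating $G$ takes at most $2W$ rounds in expectation.

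Abort after $T$ rounds. This happens with probability at most $2W/T$ under $D_0$, and otherwise the output is exactly $G$. There are at most $9^T$ transcripts. By (F1) and Pinsker's inequality, their laws under $D_\beta$ and $D_0$ are within total variation distance $2\beta\sqrt T$. Apply this to the events "output 1 or abort" and "output 0 or abort" to obtain

$$|\mathbb E_{D_\beta}G-\mathbb E_{D_0}G|\le 2W/T+2\beta\sqrt T.$$

Taking $T=\lceil(W/\beta)^{2/3}\rceil$ proves the claim. ∎

**Lemma B.2** (many columns). *Fix $s\ge2$. Let $g(\beta)$ be the acceptance probability under $D_\beta$ of a public-coin number-on-forehead protocol using at most $c\ge1$ bits. For every $n$ and $0\le\beta\le1$,*

$$|g(\beta)-g(0)|\le C_s(c\beta+2^{-c}).$$

*Proof.* We bound the high-order finite differences of $g$ and then apply (F4).

*A balanced gadget.* Let $q=2\cdot4^s$. For a binary matrix $A$ with rows $0,\dots,q$ and $s$ columns, put

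$$H(A)=(-1)^{A_{01}+\sum_{i=1}^q\prod_jA_{ij}}.$$

For uniform $A$, this is a uniform sign. Take independent uniform $A_1,\dots,A_J$. Fixing row zero of each and applying (F2) gives, for every cylinder intersection $E$,

$$\Big|\mathbb E\Big[\mathbf 1_E\prod_{i=1}^JH(A_i)\Big]\Big|\le4^{-J}.\tag{4}$$

*Encoding a gadget as a biased row.* Let $\gamma=2^{-s(q+1)}$. Using public coins, draw a uniform matrix $A'$, a uniform sign row $z'$ with product $H(A')$, and an independent uniform sign row $z''$. Set $z_j=z'_j$ if $A$ and $A'$ agree in column $j$, and set $z_j=z''_j$ otherwise. If $A'\ne A$, then $z$ is uniform, because any proper subset of the entries of $z'$ is uniform. Thus $z$ has density $1+\gamma H(A)\prod_jz_j$. Moreover, $z_j$ depends only on the coins and on column $j$ of $A$.

*Finite differences.* Let $h>0$ and $|t|+Jh\le\gamma$. Given $A_1,\dots,A_J$, generate $n$ rows independently as follows:

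- with probability $Jh/\gamma$, encode a uniformly chosen $A_i$;
- with probability $|t|$, draw a uniform row with product $\operatorname{sign}t$;
- otherwise, draw a uniform row.

The first two probabilities sum to at most one. The resulting matrix has law $D_{t+h\sum_iH(A_i)}$, and each player can construct all the columns that the protocol lets them see. Hence $g(t+h\sum_iH(A_i))$ is the acceptance probability of a $c$-bit protocol on $A_1,\dots,A_J$. By (4),

$$2^{-J}\big|\Delta_{2h}^Jg(t-Jh)\big|=\Big|\mathbb E\Big[g\Big(t+h\sum_iH(A_i)\Big)\prod_iH(A_i)\Big]\Big|\le2^c4^{-J}.$$

Take $J=2c$. Every equally spaced $J$th difference of $g$ in $[-\gamma,\gamma]$ then has absolute value at most $2^{-c}$. The function $g$ is a polynomial and so is continuous. By (F4), it is within $6\cdot2^{-c}$ on this interval of a polynomial $p$ of degree less than $2c$.

Since $|p|\le4$ there, Bernstein's inequality gives $|p'|\le10c/\gamma$ on $[-\gamma/2,\gamma/2]$. Thus

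$$|g(\beta)-g(0)|\le10c\beta/\gamma+12\cdot2^{-c}$$

for $\beta\le\gamma/2$. For larger $\beta$ the same bound is trivial. ∎

**Proposition B.3** (general blocks). *Fix $R>0$, a distribution $\pi$ with full support on $\{0,1\}^k$, where $k\ge L+1$, and $\psi$ satisfying Lemma A.1(i). Let $|\beta_b|\le R/\sqrt B$ for $b=1,\dots,B$, and let $G$ be a degree-$L$ tree of depth at most $W$, where $1\le W\le B$. For large $B$,*

$$\Big|\mathbb E_{\bigotimes_b(1+\beta_b\psi)\pi}\,G-\mathbb E_{\pi^{\otimes B}}G\Big|\le\begin{cases}C(W/B)^{1/3},&L=1,\\ CW\log^2B/\sqrt B,&L\ge2.\end{cases}$$

*The constant $C$ and the required size of $B$ depend only on $L,\pi,\psi,R$.*

*Proof.* Put $s=L+1$.

*Step 1: parity biases.* We first prove the bound for $D_\beta$ against $D_0$, with $n\le B$ rows and $\beta=O(B^{-1/2})$. For $L=1$, this is Lemma B.1.

For $L\ge2$, each test is a linear threshold function of at most $(sn+1)^L$ monomials. By (F3), we may take its weights to be integers of $B^{O(1)}$ bits. Each monomial omits a column and so is visible to some player. The test is therefore the sign of a sum of $s$ integers, each known to one player.

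By (F3) and majority voting, the players decide a test with error at most $B^{-2}$ using $O(\log^2B)$ bits. They thus compute $G$ with error at most $1/B$ on every input, using at most $c=\Theta(W\log^2B)$ bits. Lemma B.2 bounds the difference of expectations by $2/B+C_s(c\beta+2^{-c})$, as required.

*Step 2: decomposition.* For an $s$-dimensional subcube $K$ of $\{0,1\}^k$, let $\nu_K$ be its uniform distribution and $\chi_K$ the $\pm1$ parity of its free coordinates. A function is annihilated by all the signed measures $\chi_K\nu_K$ exactly when all its discrete derivatives in $s$ distinct coordinates vanish. This holds exactly when its degree is at most $L$. Taking orthogonal complements and using (i), we can write

$$\psi\pi=\sum_K\alpha_K\chi_K\nu_K.$$

Add these terms one at a time, each in all blocks at once. The number of steps does not depend on $B$. In one step, the law of block $b$ changes from some $\pi_b$ to $\pi_b+\beta_b\alpha_K\chi_K\nu_K$. For large $B$, all intermediate laws are at least $\pi/2$ pointwise. In particular $\pi_b\ge\tau\nu_K$, where $\tau=\frac12\min\pi$.

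*Step 3: reduction to Step 1.* Assume $\alpha_K\ne0$. Put

$$\beta=\frac{R|\alpha_K|}{\tau\sqrt B},\qquad \tau_b=\frac{|\beta_b\alpha_K|}{\beta}\le\tau.$$

The two laws of block $b$ can be written as

$$(\pi_b-\tau_b\nu_K)+\tau_b\nu_K\qquad\text{and}\qquad(\pi_b-\tau_b\nu_K)+\tau_b(1\pm\beta\chi_K)\nu_K.$$

They are mixtures with the same first component. Condition on which blocks use that component and on the values of those blocks. In every other block, negate one free coordinate if the sign above is negative. The free coordinates now have laws $D_0$ and $D_\beta$, respectively, and $G$ restricts to a degree-$L$ tree of depth at most $W$. Apply Step 1, average over the conditioning, and sum over $K$. ∎

### B.2 Proof of Theorem 5.1

**Achievability.** Fix a context, and put $w=p_L(\Sigma_m)\mu_m$ and $v=\Sigma_m^{-1/2}\mu_m$. The spectrum of $\Sigma_m$ lies in $[1,\kappa]$, so (2) gives

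$$\|\Sigma_m^{1/2}w-v\|\le\|v\|/\Lambda_*.$$

The angle between $\Sigma_m^{1/2}w$ and $v$ is therefore at most $\arcsin(1/\Lambda_*)$, and its cosine is at least $e_L$. The accuracy in this context is

$$\Phi\bigg(\frac{w^\top\mu_m}{\|\Sigma_m^{1/2}w\|}\bigg)\ge\Phi(\|v\|e_L)\ge\Phi(\rho e_L).$$

**Two models.** For the converse, use the instance of Appendix A. In both models below, $y$ is uniform, $m\sim\pi^{\otimes B}$ is independent of $y$, and the blocks of $x$ are independent given $(y,m)$:

$$\mathsf P:\ x_b\sim\mathcal N(y\mu_b,S),\qquad\mathsf Q:\ x_b\sim\mathcal N\big(y(1-\psi(m_b))\mu_b,S\big).$$

A target sees only unmasked features, so its accuracy in context $m$ is $\mathsf P[F=y\mid m]$. Since $\pi^{\otimes B}(\mathcal C)\to1$,

$$\mathrm{Acc}(F)\le\mathsf P[F=y]+o(1).\tag{5}$$

Under $\mathsf Q$ and given $m$, the Bayes accuracy from $x_m$ is $\Phi(\tilde\rho_m)$, where

$$\tilde\rho_m^2=\frac{a^2}{B}\sum_b(1-\psi(m_b))^2r(m_b).$$

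The function $t\mapsto\Phi(\sqrt t)$ is concave. Jensen's inequality and Lemma A.1(ii) give

$$\mathsf Q[F=y]\le\Phi\Big(\rho\sqrt{(1+\varepsilon)(e_L^2+\varepsilon)}\Big).\tag{6}$$

**Linearizing the likelihood ratio.** Put

$$h^2=\mu_b^\top S^{-1}\mu_b=\frac{a^2}{\kappa B},\qquad g_b=\frac{y\mu_b^\top S^{-1}(x_b-y\mu_b)}{h},\qquad t_b=-h\psi(m_b).$$

Under $\mathsf P$, the $g_b$ are independent standard Gaussians and are independent of $m$. For a fixed $R>0$, let $\bar g_b=g_b\mathbf 1\{|g_b|\le R\}$ and $v_R=\mathbb E\bar g_b^2$. Define

$$Z=\frac{d\mathsf Q}{d\mathsf P}=\prod_be^{t_bg_b-t_b^2/2},\qquad Z'=\prod_b(1+t_b\bar g_b).$$

For one standard Gaussian $g$ and $t\to0$,

$$\mathbb E e^{2tg-t^2}=e^{t^2},\qquad\mathbb E(1+t\bar g)^2=1+v_Rt^2,\qquad\mathbb E\big[e^{tg-t^2/2}(1+t\bar g)\big]=1+v_Rt^2+O(|t|^3).$$

Let $V=B\,\mathbb Et_b^2=a^2\mathbb E_\pi\psi^2/\kappa$, which does not depend on $B$. Independence across blocks gives

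$$\lim_{B\to\infty}\mathbb E_{\mathsf P}(Z-Z')^2=e^V-e^{Vv_R}.\tag{7}$$

**The target cannot tell the models apart.** Fix $(x,y)$, including the masked coordinates of $x$. Under $\mathsf P$, the mask still has law $\pi^{\otimes B}$. The function

$$G(m)=\mathbf 1\{F(m,m\circ x)=y\}$$

is a degree-$L$ tree of depth at most $W$. As a function of $m$, $Z'$ is the density of $\bigotimes_b(1+\beta_b\psi)\pi$ with $\beta_b=-h\bar g_b$, and $|\beta_b|\le aR/\sqrt{\kappa B}$.

Since $B=\Theta(d)$, Proposition B.3 and the assumption on $W$ give $\mathbb E_m[Z'G]-\mathbb E_mG=o(1)$, uniformly in $F$, $x$ and $y$. Average over $(x,y)$, and apply Cauchy–Schwarz with (7):

$$\limsup_{d\to\infty}\ \sup_F\big|\mathsf Q[F=y]-\mathsf P[F=y]\big|\le\big(e^V-e^{Vv_R}\big)^{1/2}.$$

The left side does not depend on $R$, and the right side tends to zero as $R\to\infty$. Together with (6), this yields

$$\limsup_{d\to\infty}\ \sup_F\mathsf P[F=y]\le\Phi\Big(\rho\sqrt{(1+\varepsilon)(e_L^2+\varepsilon)}\Big).\tag{8}$$

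Combine (5) and (8), and let $\varepsilon\to0$. ∎

### B.3 Proof of Corollary 5.2

**(a)** A network with $N$ hidden units is a $(1,N+1)$-target, so (8) applies. It remains to reduce the number of contexts.

For fixed $x$, the inputs $(m,m\circ x)$ are linear in $m$. The prediction, as a function of $m$, therefore belongs to the class $\mathcal H$ of $N$-unit ReLU classifiers on $\{0,1\}^d$. This class does not depend on $x$.

A ReLU architecture with $P$ parameters and $U$ units has VC dimension $O(PU)$ (Bartlett, Harvey, Liaw and Mehrabian, *JMLR*, 2019). Applying this to the architecture with all forward connections gives

$$\mathrm{VC}(\mathcal H)=O\big((N+1)^2(d+N)\big)=o(d^3).$$

Draw $d^3$ masks from $\pi^{\otimes B}$ conditioned on $\mathcal C$. By uniform convergence, some draw approximates the mean of every function in $\mathcal H$ within $o(1)$. Use those masks as the contexts. Averaging over $(x,y)$ shows that every network has mean accuracy at most $\mathsf P[F=y]+o(1)$ on the drawn masks. Its worst-context accuracy is no larger. The claim follows from (8), with a sufficiently small parameter in Lemma A.1.

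**(b)** Put $v_0=m\circ x$ and $v_j=m\circ(\Sigma v_{j-1})$. The Chebyshev score is a fixed linear function of $v_0,\dots,v_{L-1}$. As in [6], one ReLU can simulate a mask multiplication on bounded inputs:

$$m_iz=\mathrm{ReLU}(z+2Rm_i-R)-Rm_i\qquad\text{for }|z|\le R.$$

Each of $v_1,\dots,v_{L-1}$ thus costs $d$ units. Choose $R$ so that, in each of the finitely many contexts, all coordinates of $\Sigma v_0,\dots,\Sigma v_{L-2}$ lie in $[-R,R]$ with probability at least $1-\varepsilon$. On that event, the network agrees with the Chebyshev target. ∎

### B.4 Proof of Theorem 5.3

**(a)** We use the standard fact that any real function on a set $E\subseteq\{0,1\}^d$ with $|E|<2^L$ agrees there with a polynomial of degree at most $L-1$.

To prove it, induct on $|E|$. The case $|E|\le1$ is immediate. Otherwise, some coordinate splits $E$ into nonempty parts $E'$ and $E''$ with $|E''|<2^{L-1}$. Interpolate on $E'$ with degree at most $L-1$, and interpolate the residual on $E''$ with degree at most $L-2$. Multiply the second polynomial by the literal that is one on $E''$ and zero on $E'$, and add it to the first.

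For each feature $i$, apply this fact to its optimal weight on $\{m\in\mathcal C:m_i=1\}$, obtaining a polynomial $q_i$. The score $\sum_iq_i(m)m_ix_i$ has order $L$ and is optimal in every context.

**(b)** *The instance.* Let $a=\rho\sqrt{L+2}$ and $b=\sqrt{\kappa-1}/2$. Take independent standard Gaussians $z_0,\dots,z_L$, and one further independent standard Gaussian $\xi$ for each feature. Define

$$x_0=ay+bz_0+\xi_0,\qquad x_{j,\pm}=b(z_{j-1}\mp z_j)+\xi_{j,\pm}\quad(1\le j\le L),\qquad x_{L+1}=bz_L+\xi_{L+1}.$$

Then $\Sigma=I+b^2AA^\top$ for a loading matrix $A$ with $A^\top A=\operatorname{diag}(3,4,\dots,4,3)$. Hence $I\preceq\Sigma\preceq\kappa I$.

There is one context for each $\sigma\in\{\pm1\}^L$. It retains $x_0$, $x_{L+1}$ and the features $x_{j,\sigma_j}$. Its covariance is tridiagonal with nonzero off-diagonal entries, and its mean is supported on $x_0$. The cofactor formula therefore shows that all its optimal weights are nonzero.

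Put $\chi_0=1$ and $\chi_j=\sigma_1\cdots\sigma_j$. In the statistic

$$x_0-\sum_{j=1}^L\chi_{j-1}x_{j,\sigma_j}-\chi_Lx_{L+1},$$

the variables $z_j$ cancel. What remains is $ay$ plus Gaussian noise of variance $L+2$. Thus every context has $\rho_m\ge\rho$.

*A nearby model.* Let $\mathsf P_\sigma$ be the law of $y$ and the retained features. Obtain $\mathsf Q_\sigma$ by shifting the conditional mean of each $z_j$ to $-ya\chi_j/b$. By data processing,

$$\mathrm{KL}(\mathsf Q_\sigma\|\mathsf P_\sigma)\le\frac{(L+1)a^2}{2b^2}\le\frac{\rho'^2}{2}.\tag{9}$$

Under $\mathsf Q_\sigma$, every retained feature has conditional mean zero except $x_{L+1}$, whose conditional mean is $-ya\chi_L$.

Consider a term $f_U$ with $|U|\le L$. If $U$ omits $x_{L+1}$, its arguments are independent of $y$ under $\mathsf Q_\sigma$. Otherwise $U$ omits both features of some pair $j$, and negating both $\sigma_j$ and $y$ preserves the law of its arguments. In either case,

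$$\mathbb E_\sigma\mathbb E_{\mathsf Q_\sigma}[yf_U]=0$$

for uniform $\sigma$. Polynomial growth ensures that these expectations exist. Summing over $U$, we find a context with $\mathbb E_{\mathsf Q_\sigma}[yf]\le0$.

*The two bounds.* In that context, Jensen's inequality and (9) give

$$\ln\mathbb E_{\mathsf P_\sigma}e^{-yf}\ge-\mathbb E_{\mathsf Q_\sigma}[yf]-\mathrm{KL}(\mathsf Q_\sigma\|\mathsf P_\sigma)\ge-\rho'^2/2.$$

If the terms are affine, write $f=w^\top x_m+w_0$ in this context. Let $y\tilde\mu$ be the conditional mean under $\mathsf Q_\sigma$. Then $w^\top\tilde\mu\le0$, and (9) gives $\|\Sigma_m^{-1/2}(\mu_m-\tilde\mu)\|\le\rho'$. Hence $w^\top\mu_m\le\rho'\|\Sigma_m^{1/2}w\|$.

If $w=0$, the accuracy is $1/2$. Otherwise, with $t=w_0/\|\Sigma_m^{1/2}w\|$, it is at most

$$\tfrac12\big[\Phi(\rho'+t)+\Phi(\rho'-t)\big]\le\Phi(\rho').\qquad∎$$
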